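\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\def\sS{{\mathsf S}}
\def\rd{{\rm d}}
\def\deq{\triangleq}

\begin{document}

\title{A Short Proof for Minimum Distortion Quantization with Specified Output Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a real random variable with a continuous distribution function and a finite second moment. A.~Xu showed that, among the $k$-level quantizers of $W$ with a specified output distribution, the minimum mean squared error is smallest for one that cuts the line into $k$ intervals, arranged in the best of $k!$ orders. We give a short, self-contained proof. Given any competing quantizer, we use its conditional means as the slopes of a convex broken line. The broken line lies above the extension of each of its pieces, and taking one expectation gives the theorem. The supporting line device is classical. Used in this way, it replaces the four lemmas of the original proof and requires no theorem on majorization, rearrangement or optimal transport. The same argument identifies all optimal quantizers and shows that an interval quantizer remains optimal when the output is sent once over a noisy channel.
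\end{abstract}

\section{Introduction}

A scalar quantizer replaces a real number by one of finitely many labels. In the classical theory its cells and reconstruction points are chosen to make the mean squared error small \cite{Lloyd,Max}, and the label probabilities are left free. Motivated by entropy control, channel matching and anonymization, A.~Xu \cite{Xu} prescribed these probabilities and found a globally optimal quantizer for a continuous source: its cells are quantile intervals, and only their order remains to be chosen. The proof converts quantizers into partitions of $[0,1]$, establishes a weighted majorization between vectors of conditional means, and then proves and applies a weighted Karamata inequality.

The optimality of interval cells has an earlier history. In entropy-constrained quantization, Gy\"orgy and Linder \cite{GL} showed that a finite quantizer of a nonatomic source can be replaced by one with interval cells, the same cell probabilities and no larger distortion. This already contains the structural part of Xu's theorem. Kreitmeier \cite{Kreitmeier} obtained convexity of the cells from optimal transport. In the language of transport, C.~Xu and Berger \cite{XB} studied best approximations on the line with prescribed weights. Gu, Guo and Zhang \cite[Thm.~2.11]{GGZ} solved the quadratic problem for each ordering of the reconstruction points, for regular positive densities on a compact interval. Their argument is short, but it takes the central step, optimality of monotone transport on the line, as known.

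This paper proves the full theorem of \cite{Xu}, including that step, from two elementary facts: a convex function lies above its tangent lines, and $2ab\le a^2+b^2$. The ideas used are not new in themselves. Improving the cells while holding the reconstruction points fixed is Lloyd's idea \cite{Lloyd}. Lemma~\ref{lm:line} is a case of the Hardy--Littlewood rearrangement inequality \cite[Chap.~X]{HLP}. Certifying such an inequality by a convex function is the easy half of the optimality criterion in \cite{KS,RR}, and it underlies the power diagrams of \cite{AHA}; see \cite[Sec.~6.3]{Peyre} for their one-dimensional form. Our contribution is a derivation in which the certificate is written down directly from the competing quantizer, so that none of the surrounding theory is needed.

\section{Problem statement}

Let $W$ be a real random variable with a continuous cumulative distribution function (CDF) $F_W$, not necessarily strictly increasing. Let $P_X=(p_1,\ldots,p_k)$ be a distribution on $\{1,\ldots,k\}$. A measurable map $f:\R\to\{1,\ldots,k\}$ is \emph{admissible} if $f(W)\sim P_X$. The problem is
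\begin{align}
\min_{f\text{ admissible}} \mmse(W|f(W)), \label{eq:problem}
\end{align}
where the minimum mean squared error (MMSE) is
\begin{align*}
\mmse(W|f(W))\deq\min_{g:\{1,\ldots,k\}\to\R}\E\big[(W-g(f(W)))^2\big].
\end{align*}

As in \cite{Xu}, we work with $\E[W^2]<\infty$ and all $p_i>0$. Nothing is lost by this. If $\E[W^2]=\infty$, every quantizer has infinite MMSE because $g(f(W))$ is bounded, so all admissible quantizers tie. A label of probability zero is almost surely unused and can be deleted, together with its term in each sum below.

\section{Derivation of optimal quantizer}

\subsection{Problem conversion}

We first recall the objective and the candidates of \cite{Xu}. For an admissible $f$, the best reconstruction points are the conditional means $m_i\deq\E[W|f(W)=i]$. Hence
\begin{align}
\mmse(W|f(W))=\E[W^2]-J(f), \label{eq:mmse}
\end{align}
where $J(f)\deq\sum_{i}p_im_i^2$, and the task is to maximize $J$.

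For a permutation $\sigma$ of $\{1,\ldots,k\}$, put
\begin{align*}
q_0\deq0,\quad q_j\deq q_{j-1}+p_{\sigma(j)},\quad
\sS_{\sigma(j)}\deq[q_{j-1},q_j).
\end{align*}
If $X\sim P_X$, the generalized inverse CDF of $\sigma^{-1}(X)$ sends $u\in[0,1]$ to the least $j\ge1$ with $q_j\ge u$. Define
\begin{align}
f_\sigma(w)\deq\sigma\big(F_{\sigma^{-1}(X)}^{-1}(F_W(w))\big). \label{eq:fsigma}
\end{align}
Since $\sigma^{-1}\circ f_\sigma$ is nondecreasing, the cells of $f_\sigma$ are intervals, labeled $\sigma(1),\ldots,\sigma(k)$ from left to right.

Let $Q_W(u)\deq\inf\{w:F_W(w)\ge u\}$ for $0<u<1$, so that $Q_W(U)$ is distributed as $W$ when $U$ is uniform on $(0,1)$. Continuity gives $F_W(Q_W(u))=u$, and so $f_\sigma(Q_W(u))=i$ for $u$ in the interior of $\sS_i$. Therefore $f_\sigma$ is admissible and
\begin{align}
J(f_\sigma)=\sum_{i=1}^k\frac1{p_i}\Big(\int_{\sS_i}Q_W(u)\,\rd u\Big)^2. \label{eq:score}
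\end{align}
Each cell of $f_\sigma$ has positive probability, hence positive length.

\subsection{Solution to converted problem}

\begin{lemma}\label{lm:line}
If $f$ is admissible and $c_1,\ldots,c_k$ are real numbers with $c_{\sigma(1)}\le\cdots\le c_{\sigma(k)}$, then
\begin{align*}
\E[c_{f(W)}W]\le\E[c_{f_\sigma(W)}W].
\end{align*}
\end{lemma}

\begin{proof}
The function $\varphi(w)\deq\int_0^w c_{f_\sigma(v)}\,\rd v$ is convex, because the integrand is nondecreasing. On the interval where $f_\sigma=i$ it coincides with a line $c_iw+b_i$, so it lies on or above that line everywhere. Thus, for every $w$,
\begin{align}
c_{f(w)}w+b_{f(w)}\le\varphi(w)=c_{f_\sigma(w)}w+b_{f_\sigma(w)}. \label{eq:line}
\end{align}
Put $w=W$ and take expectations. The intercepts contribute $\sum_ip_ib_i$ to both sides and cancel.
\end{proof}

\begin{theorem}[{Xu \cite[Thm.~1]{Xu}}]\label{th:main}
Let $F_W$ be continuous and $\E[W^2]<\infty$. If $\sigma^*$ maximizes \eqref{eq:score} over all permutations, then the quantizer
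\begin{align*}
f_{\sigma^*}(W)=\sigma^*\big(F_{\sigma^{*-1}(X)}^{-1}(F_W(W))\big)
\end{align*}
attains the minimum in \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $f$ be admissible, with conditional means $m_i$. Choose $\sigma$ with $m_{\sigma(1)}\le\cdots\le m_{\sigma(k)}$, and let $m_i'$ be the conditional means of $f_\sigma$. Lemma~\ref{lm:line} with $c_i=m_i$, followed by $2ab\le a^2+b^2$, gives
\begin{align}
J(f)=\sum_{i}p_im_i^2\le\sum_{i}p_im_im_i'\le\frac{J(f)+J(f_\sigma)}2. \label{eq:chain}
\end{align}
Hence $J(f)\le J(f_\sigma)\le J(f_{\sigma^*})$, and \eqref{eq:mmse} finishes the proof.
\end{proof}

The majorization argument of \cite{Xu} compares all the partial sums of two vectors of conditional means, deduces an inequality for every convex function, and finally specializes to the square. Here a single convex function, fitted to the competitor, suffices. There are no partial sums, no exchange of sets and no summation by parts. Nor do we need an optimal transport plan or an existence theorem for dual weights, since the intercepts $b_i$ come with $\varphi$ and are never computed. Ties among the means, gaps in the support and unbounded sources need no separate treatment.

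\section{Examples and applications}

The proof of Theorem~\ref{th:main} is complete. This section records consequences under the same assumptions.

\subsection{Uniform input or uniform output}

If $W$ is uniform on $[a,b]$, cell $i$ of $f_\sigma$ meets $[a,b]$ in an interval of length $(b-a)p_i$. The MMSE is then $\frac{(b-a)^2}{12}\sum_ip_i^3$ for every $\sigma$. If instead $P_X$ is uniform, changing $\sigma$ only renames the cells. In either case the identity permutation is optimal, and we recover the quantizer $F_X^{-1}(F_W(W))$ of \cite{Xu}.

\subsection{All optimal quantizers}

Every optimal $f$ satisfies $f(W)=f_\sigma(W)$ almost surely for some $\sigma$ maximizing \eqref{eq:score}. To see this, take $\sigma$ as in the proof of Theorem~\ref{th:main}. Optimality gives $J(f)=J(f_\sigma)=J(f_{\sigma^*})$, so both inequalities in \eqref{eq:chain} are equalities.

The second equality gives $m_i=m_i'$ for all $i$. Since $W$ has no atoms, each $m_i'$ lies in the interior of its own cell. The slopes of $\varphi$ are therefore distinct, and the $i$th line touches $\varphi$ only on the closure of cell $i$ of $f_\sigma$. The first equality forces \eqref{eq:line} to be an equality at $w=W$ almost surely. The finitely many cell endpoints have probability zero, so $f(W)=f_\sigma(W)$ almost surely.

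\subsection{Randomized quantizers}

The inequality in \eqref{eq:line} holds with any label in place of $f(w)$. The proofs thus remain valid when $f(W)$ is replaced by any $X\sim P_X$ jointly distributed with $W$. Randomizing the encoder cannot lower $\mmse(W|X)$ below the value attained by $f_{\sigma^*}$.

\subsection{Transmission over a noisy channel}

Suppose that $f(W)$ is sent once through a fixed channel $P_{Y|X}$, so that $W-f(W)-Y$ is a Markov chain. Minimizing $\mmse(W|Y)$ over admissible $f$ is proposed as an extension in \cite{Xu}. A feedback version is solved in \cite{XuFeedback} for uniform inputs under symmetry conditions on the channel. For a single use of any channel, Lemma~\ref{lm:line} shows that one of the $f_\sigma$ is optimal.

Given an admissible $f$, let $g(y)\deq\E[W|Y=y]$ and $c_i\deq\int g\,\rd P_{Y|X=i}$. These numbers are finite because $\E[g(Y)^2]\le\E[W^2]$ and $p_i>0$. Let $\sigma$ sort them in nondecreasing order, and let $Y'$ be the channel output when the input is $f_\sigma(W)$. The Markov property and Lemma~\ref{lm:line} give
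\begin{align*}
\E[g(Y)W]&=\E[c_{f(W)}W]\\
&\le\E[c_{f_\sigma(W)}W]=\E[g(Y')W].
\end{align*}
Since $Y$ and $Y'$ have the same distribution, expanding the squares yields
\begin{align*}
\mmse(W|Y')&\le\E[(W-g(Y'))^2]\\
&\le\E[(W-g(Y))^2]=\mmse(W|Y).
\end{align*}
The best of the $k!$ quantizers $f_\sigma$ is therefore optimal. Here they must be ranked by their MMSE at the channel output, rather than by \eqref{eq:score}.

\section{Conclusion and possible extensions}

Xu's theorem follows from taking the expectation of one supporting line inequality, with the output constraint cancelling the intercepts. Like the original proof, this one reduces the problem to a choice among $k!$ orders and gives no general rule for making that choice. Such a rule for natural families of sources, with or without a channel, would be a useful next step.

\begin{thebibliography}{99}

\bibitem{Lloyd}
S.~Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, pp.~129--137, 1982.

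\bibitem{Max}
J.~Max, ``Quantizing for minimum distortion,'' \emph{IRE Trans. Inf. Theory}, vol.~6, no.~1, pp.~7--12, 1960.

\bibitem{Xu}
A.~Xu, ``Minimum distortion quantization with specified output distribution,'' arXiv:2606.10458, 2026.

\bibitem{GL}
A.~Gy\"orgy and T.~Linder, ``On the structure of optimal entropy-constrained scalar quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~2, pp.~416--427, 2002.

\bibitem{Kreitmeier}
W.~Kreitmeier, ``Optimal vector quantization in terms of Wasserstein distance,'' \emph{J. Multivariate Anal.}, vol.~102, pp.~1225--1239, 2011.

\bibitem{XB}
C.~Xu and A.~Berger, ``Best finite constrained approximations of one-dimensional probabilities,'' arXiv:1704.07871, 2017.

\bibitem{GGZ}
R.~Gu, G.~Guo, and K.~S. Zhang, ``Semi-discrete quadratic Wasserstein energy and state-dependent Langevin exploration,'' arXiv:2609.03405, 2026.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

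\bibitem{KS}
M.~Knott and C.~S. Smith, ``On the optimal mapping of distributions,'' \emph{J. Optim. Theory Appl.}, vol.~43, pp.~39--49, 1984.

\bibitem{RR}
L.~R\"uschendorf and S.~T. Rachev, ``A characterization of random variables with minimum $L^2$-distance,'' \emph{J. Multivariate Anal.}, vol.~32, pp.~48--54, 1990.

\bibitem{AHA}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov, ``Minkowski-type theorems and least-squares clustering,'' \emph{Algorithmica}, vol.~20, pp.~61--76, 1998.

\bibitem{Peyre}
G.~Peyr\'e, ``Optimal transport for machine learners,'' arXiv:2505.06589.

\bibitem{XuFeedback}
A.~Xu, ``Optimal feedback communication with information maximization and distortion minimization,'' arXiv:2606.09698, 2026.

\end{thebibliography}

\end{document}
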